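# On the first order complexity of smooth convex submodular minimization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and notations

Submodular functions of real variables have been studied in optimization at least since the work of Topkis [24]. In a note of 1990, Tardella [23] argued that in the continuous setting submodularity is a property in its own right, which can be put to use together with convexity. As evidence, he reduced the minimization of a convex submodular function on a rectangle to at most $n^2$ unconstrained minimizations. Later work [4,5] produced approximation algorithms for submodular functions that need not be convex. These results leave open a basic question: does a convex function require fewer evaluations to be minimized if it is also submodular?

There is a good reason to expect a negative answer. For smooth convex functions in high dimension, the number of gradients needed to reach accuracy $\varepsilon$ is of order $\varepsilon^{-1/2}$ [17,18]. Up to logarithms, this remains true for quadratic functions and randomized algorithms [8]. Moreover, the standard worst case function, built from $\sum_i(x_i-x_{i+1})^2$, is itself submodular. However, to defeat an arbitrary algorithm this function has to be rotated, and rotations do not preserve submodularity.

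We answer the question for every finite order of smoothness $s>1$. The values $s=2,3,4$ correspond to a Lipschitz continuous gradient, hessian and third derivative. We minimize over the Euclidean unit ball a function that is convex, submodular and smooth on the ball of radius 3, where its value and gradient can be evaluated exactly. Only evaluations are counted. Their optimal number is as follows.

| smoothness | deterministic algorithms | randomized algorithms |
|---|---|---|
| $1<s\le2$ | $\varepsilon^{-2/(3s-2)}$ | $\varepsilon^{-2/(3s-2)}$ |
| $2<s\le4$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-2/(3s-2)}$ |
| $s>4$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/5}$ |

The upper bounds hold in every dimension, up to a factor polynomial in $\log(n/\varepsilon)$. They also hold for every closed convex subset of the unit ball, and in particular for rectangles. The lower bounds hold as soon as $n$ exceeds a suitable power of $1/\varepsilon$.

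Thus submodularity lowers the exponent from $1/2$ to $2/7$ when the hessian is Lipschitz, and to $1/5$ when the third derivative is Lipschitz. Further smoothness brings no further gain, and none of the gain is available to deterministic algorithms. For convex submodular quadratic functions, in dimension polynomial in $1/\varepsilon$, the gap between deterministic and randomized algorithms is exponential.

The closest earlier work is that of Jambulapati, Shiragur and Sidford [13], extended in [12]. They showed that Laplacians and related matrices can be spectrally approximated from polylogarithmically many matrix-vector products. Our upper bound combines this idea with accelerated proximal steps restricted to a ball [9,16], and with Nesterov's observation that convexity controls the third derivative [20]. For general convex functions, the rates $\varepsilon^{-2/7}$ and $\varepsilon^{-1/5}$ are known for methods that are given the whole hessian [16,20]; see [3,10] for lower bounds on such methods. Lower bounds for general convex functions do not apply to our smaller class. In particular, the deterministic bound and the barrier at $1/5$ need constructions that we believe to be new.

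Section 2 contains the precise statement. In section 3 we approximate the hessian by means of gradients, and in section 4 we describe and analyze the minimization algorithm. The lower bounds are proved in section 5.

We write $x\wedge y$ and $x\vee y$ for the componentwise minimum and maximum. A function $f$ is submodular on a set if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$ whenever the four points belong to the set. A Z-matrix is a matrix with nonpositive off-diagonal entries. A twice continuously differentiable function is submodular on a rectangle exactly when its hessian is a Z-matrix there [24].

The Euclidean norm is $|\cdot|$, and $B_r$ is the closed ball of radius $r$ about the origin. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and $x_J$ is the restriction of $x$ to an index set $J$. For a symmetric multilinear form we put $\|T\|=\max_{|u|=1}|T[u,\dots,u]|$; the maximum is the same if different unit arguments are allowed. Finally, $A\preceq M$ means that $M-A$ is positive semidefinite, and $|x|_M^2=x^TMx$.

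## 2. Smooth convex submodular functions

**Definition 2.1**

Let $s>1$ and $p=\lceil s\rceil-1$. The class $\mathcal F_s(L,G)$ consists of the functions that are convex, submodular and $p$ times continuously differentiable on $B_3\subset\mathbf R^n$, and satisfy there
$$\|D^lf(x)\|\le G\quad(1\le l\le p),\qquad \|D^pf(x)-D^pf(y)\|\le L|x-y|^{s-p}.$$
We set $\mathcal F_s=\mathcal F_s(1,1)$.

Note that $\mathcal F_s\subset\mathcal F_k$ for every integer $k$ with $2\le k\le s$.

**Definition 2.2**

An evaluation at $x$ returns $f(x)$ and $\nabla f(x)$. Let $X\subset B_1$ be a known nonempty closed convex set. An algorithm makes adaptive evaluations at points of $B_3$ and returns a point $x\in X$. Its error is $f(x)-\min_Xf$. We denote by $N_s^{\rm det}(X,\varepsilon)$ the least number of evaluations with which a deterministic algorithm has error at most $\varepsilon$ for every $f\in\mathcal F_s$. We define $N_s^{\rm ran}(X,\varepsilon)$ in the same way for randomized algorithms, which must succeed with probability at least $2/3$ for every $f\in\mathcal F_s$.

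**Theorem 2.1**

Let $\alpha(s)=2/(3s-2)$. For every $s>1$ there are constants $c,C>0$, depending only on $s$, such that the following statements hold for $0<\varepsilon\le c$.

(i) For every $n$ and every nonempty closed convex $X\subset B_1$,
$$N_s^{\rm ran}(X,\varepsilon)\le C\varepsilon^{-\alpha(\min\{s,4\})}\log^7(n/\varepsilon),\qquad N_s^{\rm det}(X,\varepsilon)\le C\varepsilon^{-\alpha(\min\{s,2\})}.$$

(ii) If $n\ge\varepsilon^{-C}$, then
$$N_s^{\rm ran}(B_1,\varepsilon)\ge c\,\varepsilon^{-\alpha(\min\{s,4\})},\qquad N_s^{\rm det}(B_1,\varepsilon)\ge c\,\varepsilon^{-\alpha(\min\{s,2\})}.$$

(iii) The second bound in (ii), and for $s\le4$ the first, also hold with $B_1$ replaced by a suitable rectangle contained in $B_1$.

The deterministic upper bound in (i) is classical and does not use submodularity (see [19]). We prove all the other assertions.

We start with a consequence of convexity. The argument for $s>3$ is adapted from [20].

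**Lemma 2.2**

Let $2<s\le4$, $f\in\mathcal F_s(L,G)$, $0<r\le1$ and $\lambda=6Lr^{s-2}$. Let $y\in B_1$ and $A=\nabla^2f(y)+\lambda I$. Then, for $|h|\le r$,
$$\tfrac12A\preceq\nabla^2f(y+h)+\lambda I\preceq\tfrac32A .$$

*Proof*

Fix a unit vector $u$ and put $\varphi(t)=u^T\nabla^2f(y+th)u$, which is nonnegative for $|t|\le2$. We must show that $|\varphi(1)-\varphi(0)|\le(\varphi(0)+\lambda)/2$. If $s\le3$, the left hand side is at most $\lambda/6$. If $s>3$, we have
$$|\varphi(t)-\varphi(0)-t\varphi'(0)|\le|t|^{s-2}\lambda/6 .$$
Taking $t=\pm2$ gives $|\varphi'(0)|\le\varphi(0)/2+\lambda/3$. Taking $t=1$ then gives the result. ❑

## 3. Approximating the hessian by means of gradients

By a *product* with an unknown matrix $A$ we mean the following operation: we choose a vector $u$ and a tolerance $\tau>0$, and receive a vector at distance at most $\tau$ from $Au$.

If $s>2$, $f\in\mathcal F_s(L,G)$ and $y\in B_1$, two evaluations provide a product with $\nabla^2f(y)$. Indeed, for $|u|=1$ and $0<t\le1$,
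$$\left|t^{-1}(\nabla f(y+tu)-\nabla f(y))-\nabla^2f(y)u\right|\le(L+G)\,t^{\min\{1,s-2\}} .$$

The next lemma is a version of the recovery theorem of [12,13]. We include a proof because our products are inexact. Its inner loop is a packing procedure of the type used in [21].

**Lemma 3.1**

Let $K=1056$ and let $\kappa\ge1$ be a constant. Suppose that $A=\sum_{j=1}^ma_jb_jb_j^T$, where $m\le n^2$, the nonzero vectors $b_j$ are known, and the coefficients $a_j\ge0$ are unknown. Suppose also that a positive definite $M$ with $M/\kappa\preceq A\preceq M$ is known. Put $\ell=1+\ln n$ and let $0<\delta\le1/2$. Then $O(\ell^4\log(n/\delta))$ products with $A$ suffice to find a matrix $M'$ which, with probability at least $1-\delta$, satisfies $M'/K\preceq A\preceq M'$.

*Proof*

Choose a polynomial $q$, depending only on $\kappa$, such that $1/2\le tq(t)^2\le1$ on $[1/\kappa,1]$. Put
$$R=q(M^{-1/2}AM^{-1/2})M^{-1/2},\qquad v_j=Rb_j,\qquad\beta_j=b_j^TM^{-1}b_j .$$
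Then $R$ is invertible and
$$\tfrac12I\preceq RAR^T=\sum_ja_jv_jv_j^T\preceq I,\qquad\beta_j/2\le|v_j|^2\le\kappa\beta_j.\tag{1}$$
For known weights $w\ge0$ let $V(w)=\sum_jw_jv_jv_j^T$. A product with $R$, $R^T$ or $V(w)$ costs $O(1)$ products with $A$.

(a) *Estimates.* Let $V=\pm V(w)$, with $\|V\|\le529\ell$. We claim that all the numbers
$$y_j(V)=v_j^Te^Vv_j/\operatorname{tr}e^V$$
can be estimated within a factor 2, with probability at least $1-\delta'$, by $O(\ell\log(n/\delta'))$ products.

A Taylor polynomial $P$ of $e^{t/2}$, of degree $O(\ell)$, satisfies $0.9e^t\le P(t)^2\le1.1e^t$ for $|t|\le529\ell$. If $g$ is a standard Gaussian vector, then $b_j^TR^TP(V)g$ and $e_i^TP(V)g$ are centered Gaussian variables. Their variances are $v_j^TP(V)^2v_j$ and $(P(V)^2)_{ii}$. Computing $P(V)g$ and $R^TP(V)g$ for $O(\log(n/\delta'))$ independent samples estimates all these $m+n$ variances with relative error $0.1$, with probability at least $1-\delta'$. With exact products, this gives every $y_j(V)$ within a factor $(1.1/0.9)^2<1.5$.

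The vectors computed are polynomial expressions in $A$, whose norm is at most $\|M\|$. By (1), the variances have known positive lower bounds. Hence the tolerances can be chosen so small that the total error stays within a factor 2. In the rest of the proof we assume that all estimates are correct.

(b) *Inner loop.* Let $Z$ be positive semidefinite with trace 1, and suppose that we have estimates $\hat z_j$ of $z_j=v_j^TZv_j$ within a factor 2. We find weights $w'\ge0$ such that
$$V(w')\preceq I,\qquad\operatorname{tr}(ZV(w'))\ge1/132.\tag{2}$$

Start from $w_j=1/(m\kappa\beta_j)$, so that $V(w)\preceq I$, and put $\eta=1/(65\ell)$. While $\sum_jw_j\hat z_j<\ell$, compute estimates $\hat y_j$ of $y_j=y_j(V(w))$, and multiply $w_j$ by $1+\eta$ for every $j$ such that $\hat y_j\le16\hat z_j$. Every selected index satisfies $y_j\le32\hat z_j$, and every index with $y_j\le4z_j$ is selected.

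The loop maintains the inequality
$$\ln\operatorname{tr}e^{V(w)}\le\ell+64\sum_jw_j\hat z_j.\tag{3}$$
It holds initially. If it holds at the start of an iteration, then $V(w)\preceq65\ell I$, so the increment $\Delta$ of $V(w)$ satisfies $0\preceq\Delta\preceq I$. We use the Golden–Thompson inequality $\operatorname{tr}e^{V+\Delta}\le\operatorname{tr}(e^Ve^\Delta)$, valid for symmetric matrices [7], together with $e^\Delta\preceq I+2\Delta$. They show that the left hand side of (3) increases by at most $2\eta\sum w_jy_j\le64\eta\sum w_j\hat z_j$, where the sums run over the selected indices. This proves (3), and also that $V(w)\preceq66\ell I$ at all times.

By (1) we then have $w_j\le132\ell/\beta_j$, so each index is selected $O(\ell^2)$ times. Also by (1), $\sum_ja_jy_j\le1$ and $1/2\le\sum_ja_jz_j\le1$. Give the index $j$ the mass $a_jz_j$. In each iteration the indices not selected have total mass at most $1/4$, so those selected have mass at least $1/4$. Hence there are $O(\ell^2)$ iterations. At termination $\sum_jw_jz_j\ge\ell/2$, and $w'=w/(66\ell)$ satisfies (2).

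(c) *Outer loop.* Start from $S=0$ and repeat the following $T=\lceil528\ell\rceil$ times: apply (a) and (b) with $Z=e^{-S}/\operatorname{tr}e^{-S}$, and add $V(w')$ to $S$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the Golden–Thompson inequality and (2) show that each round multiplies $\operatorname{tr}e^{-S}$ by at most $1-1/264$. At the end, the least eigenvalue of $S$ is therefore at least $T/264-\ln n\ge T/528$, while $S\preceq TI$.

Now $S=RWR^T$, where $W$ is a known combination of the matrices $b_jb_j^T$. By (1), $M'=528W/T$ satisfies $A\preceq M'\preceq1056A$. We have used (a) $O(\ell^3)$ times, and a union bound completes the proof. If some estimate is wrong, the procedure is stopped when it reaches the stated number of products. ❑

The following proposition is the only step of the upper bound in which submodularity is used. The computation of a positive scaling along a sequence of shifts follows [2].

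**Proposition 3.2**

Let $H$ be a symmetric Z-matrix with $0\preceq H\preceq GI$, and let $\lambda>0$ and $0<\delta\le1/2$. Then $O(\log^6(2+nG/(\lambda\delta)))$ products with $H$ suffice to find a matrix $M$ which, with probability at least $1-\delta$, satisfies
$$M/K\preceq H+\lambda I\preceq M .$$

*Proof*

Let $A_k=H+2^k\lambda I$, and let $k_0$ be the least nonnegative integer with $2^{k_0}\lambda\ge G$. We construct $M_k$ with $M_k/K\preceq A_k\preceq M_k$ for $k=k_0,\dots,0$, starting from $M_{k_0}=2^{k_0+1}\lambda I$.

Suppose that $M=M_{k+1}$ is known and put $A=A_k$. Then $M/(2K)\preceq A\preceq M$ and $\lambda I\preceq M\preceq4KGI$. The iteration $d\leftarrow d+M^{-1}(\mathbf 1-Ad)$ contracts $|d-A^{-1}\mathbf 1|_M$ by the factor $1-1/(2K)$. Starting from $d=0$, after $O(\log(2+nG/\lambda))$ sufficiently accurate products we have $|Ad-\mathbf 1|\le1/2$. Hence $Ad>0$.

A positive definite Z-matrix has a nonnegative inverse [6], so $d>0$. Comparing entries, we obtain
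$$A=\sum_{i<j}(-A_{ij})d_id_j\left(\frac{e_i}{d_i}-\frac{e_j}{d_j}\right)\left(\frac{e_i}{d_i}-\frac{e_j}{d_j}\right)^T+\sum_i\frac{(Ad)_i}{d_i}\,e_ie_i^T .$$
The vectors in this decomposition are known and the coefficients are nonnegative. Lemma 3.1, with $\kappa=2K$ and failure probability $\delta/k_0$, yields $M_k$. ❑

## 4. Minimizing a smooth convex submodular function

In this section $2<s\le4$, $f\in\mathcal F_s(L,G)$, $0<\varepsilon\le L$, and $X\subset B_1$ is nonempty, closed and convex. We put
$$\theta=(\varepsilon/L)^{\alpha(s)},\qquad r=\theta^{3/2},\qquad\lambda=6Lr^{s-2}=6\varepsilon/\theta^2,\qquad\zeta=\theta^2/240,$$
so that $\zeta\le r\le\theta\le1$. For $0<\delta\le1/2$ we write $\Lambda(\delta)=\log(2+n(L+G)/(\varepsilon\delta))$.

Given $y\in X$, let $\hat z$ be the minimum point of
$$\Phi(z)=f(z)+\tfrac\lambda2|z-y|^2\qquad\text{on}\qquad Y=\{z\in X:|z-y|\le r\}.$$
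We call $z\in Y$ an *approximate step* from $y$ if $|z-\hat z|\le\zeta$ and $f(z)\le f(\hat z)+\theta\varepsilon/8$.

Algorithm **Smoothsubmod**

Step 0: Choose $x\in X$ and set $\Delta=2G$.

Step 1: If $\Delta\le\varepsilon$, return $x$. Otherwise set $v=x$.

Step 2: Repeat the following $\lceil200/\theta\rceil$ times. Set $y=(1-\theta)x+\theta v$ and compute an approximate step $z$ from $y$. If $f(z)\le f(x)-\theta\Delta/4$, replace $x$ by $z$. Otherwise replace $v$ by the Euclidean projection of $v-(y-z)/\theta$ on $X$.

Step 3: Replace $\Delta$ by $\Delta/2$ and go to step 1.

The analysis rests on two lemmas.

**Lemma 4.1**

An approximate step can be computed, with probability at least $1-\delta$, by $O(\Lambda(\delta)^6)$ evaluations.

*Proof*

Apply proposition 3.2 to $H=\nabla^2f(y)$, and let $M$ be $3/2$ times the resulting matrix. By lemma 2.2, $M/(3K)\preceq\nabla^2\Phi\preceq M$ on $Y$. Starting from $z_0=y$, let $z_{k+1}$ minimize on $Y$ the quadratic function
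$$\Psi_k(z)=\Phi(z_k)+\nabla\Phi(z_k)^T(z-z_k)+\tfrac12|z-z_k|_M^2 .$$
Then
$$\Phi(z_{k+1})+\tfrac12|z_{k+1}-\hat z|_M^2\le\Psi_k(z_{k+1})+\tfrac12|z_{k+1}-\hat z|_M^2\le\Psi_k(\hat z)\le\Phi(\hat z)+\tfrac12\left(1-\tfrac1{3K}\right)|z_k-\hat z|_M^2 .$$
Since $|z_0-\hat z|_M^2\le2K(G+\lambda)$, after $O(\Lambda(\delta))$ iterations we have a point $z$ with $\Phi(z)-\Phi(\hat z)\le\lambda\zeta^2/2$. Strong convexity gives $|z-\hat z|\le\zeta$. Furthermore,
$$f(z)-f(\hat z)\le\lambda\zeta^2/2+\lambda r\zeta\le2\lambda r\zeta=\varepsilon r/20\le\theta\varepsilon/8 .$$
❑

**Lemma 4.2**

Let $x^*$ minimize $f$ on $X$. If $f(x)-f(x^*)\le\Delta$ at the beginning of step 2, then $f(x)-f(x^*)\le\Delta/2$ at its end.

*Proof*

Suppose not. Then $f(x)-f(x^*)>\Delta/2$ throughout step 2, and $x$ is replaced at most $2/\theta$ times. We show that every replacement of $v$ decreases $|v-x^*|^2$ by at least $\theta/48$. Since $|v-x^*|^2\le4$, there are at most $192/\theta$ such replacements, which contradicts the number of repetitions.

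Consider a repetition in which $v$ is replaced, and put $d=y-\hat z$. The constraint $|z-y|^2\le r^2$ holds strictly at $y\in X$, so it has a Lagrange multiplier. Thus there is a $\mu\ge\lambda$ such that either $\mu=\lambda$ or $|d|=r$, and
$$f(w)\ge f(\hat z)+\mu\,d^T(w-\hat z),\qquad\forall w\in X.\tag{4}$$

Take $w=(1-\theta)x+\theta x^*$. By convexity, $f(w)<f(x)-\theta\Delta/2$. Since $x$ was not replaced and $\varepsilon<\Delta$, we also have $f(\hat z)>f(x)-3\theta\Delta/8$. As $w-\hat z=d-\theta(v-x^*)$, inequality (4) gives
$$\theta\,d^T(v-x^*)\ge|d|^2+\frac{\theta\Delta}{8\mu}.$$
Therefore
$$|v-d/\theta-x^*|^2\le|v-x^*|^2-\frac{|d|^2}{\theta^2}-\frac{\Delta}{4\theta\mu}.$$
If $|d|=r$, the first subtracted term equals $\theta$. If $\mu=\lambda$, the second is at least $\theta/24$.

Using $z$ in place of $\hat z$ moves the point $v-d/\theta$ by at most $\theta/240$. This point is within distance 2 of $x^*$, so its squared distance from $x^*$ grows by at most $\theta/48$. The projection on $X$ does not increase that distance. ❑

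**Proposition 4.3**

Under the assumptions of this section, algorithm **Smoothsubmod** can be implemented so that it has error at most $\varepsilon$ with probability at least $1-\delta$, and uses
$$O\!\left((L/\varepsilon)^{2/(3s-2)}\,\Lambda(\delta)^7\right)$$
evaluations.

*Proof*

Initially $f(x)-f(x^*)\le2G$. By lemma 4.2, $f(x)-f(x^*)\le\Delta$ whenever step 1 is reached. The number $T$ of approximate steps is $O(\Lambda(\delta)/\theta)$. Compute each of them by lemma 4.1 with failure probability $\delta/T$, and note that $\Lambda(\delta/T)=O(\Lambda(\delta))$. ❑

**Corollary 4.3.1**

Let $f$ be a convex submodular quadratic function whose gradient and hessian have norm at most $G$ on $B_3$. Then $O(\log^7(2+n(1+G/\varepsilon)/\delta))$ evaluations suffice to minimize $f$ on $X$ with error at most $\varepsilon$, with probability at least $1-\delta$.

*Proof*

Take $s=3$ and $L=\varepsilon$. ❑

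## 5. Lower bounds

All the functions constructed in this section are convex and submodular on the whole of $\mathbf R^n$.

We first show that corollary 4.3.1 has no deterministic counterpart. In place of a rotation of the classical chain [18], we use a partition of the variables that is chosen adaptively and is almost integral.

**Proposition 5.1**

Let $N\ge1$ and $n\ge512N^4$, and let $X$ contain the cube $[-n^{-1/2},n^{-1/2}]^n$. Consider a deterministic algorithm that makes $N-1$ evaluations anywhere in $\mathbf R^n$. Its error is at least $1/(208N^2)$ for some convex submodular quadratic function which belongs to $\mathcal F_s$ for every $s\ge2$.

*Proof*

We use the variable $\xi=\sqrt n\,x$ and put $k=4N$. Let $p_1,\dots,p_k\ge0$ be vectors with $\sum_jp_j=\mathbf 1$ and $\mathbf 1^Tp_j=n/k$. Let $I_1,\dots,I_k$ be independent random indices with distributions $(k/n)p_j$. With the conventions $\xi_{I_0}=1$ and $\xi_{I_{k+1}}=-1$, define
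$$Q(\xi)=\sum_{j=0}^k\mathbb E\,(\xi_{I_j}-\xi_{I_{j+1}})^2,\qquad f(x)=\frac{Q(\sqrt n\,x)}{26k}.$$
Each square is convex and submodular, and hence so is $f$. Writing $m_j=\mathbb E\,\xi_{I_j}$, we have
$$Q(\xi)=\frac{2k}n|\xi|^2+2-2\sum_{j=0}^km_jm_{j+1},\qquad\nabla Q(\xi)=\frac{4k}n\xi-\frac{2k}n\sum_{j=1}^k(m_{j-1}+m_{j+1})p_j.\tag{5}$$
The quadratic part of $Q$ is at most $(4k/n)|\xi|^2$, so $\|\nabla^2f\|\le4/13$. Also $|\nabla f(0)|\le1/13$ by (5). Hence $f\in\mathcal F_s$ for every $s\ge2$.

We choose the $p_j$ while the algorithm runs. Let $\xi^1,\dots,\xi^{N-1}$ be its evaluation points and $\xi^N$ its output. Suppose that $\xi^1,\dots,\xi^t$ are known, and that $\nu$ of the vectors remain to be chosen, with sum $u$. The next vector is chosen as a vertex of the polytope
$$\{p:\ 0\le p\le u,\ \ \mathbf 1^Tp=\mathbf 1^Tu/\nu,\ \ p^T\xi^\tau=u^T\xi^\tau/\nu\ \text{ for }\tau\le t\}.$$
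This polytope contains $u/\nu$. The right hand sides of its equations do not change when $(u,\nu)$ is replaced by $(u-p,\nu-1)$.

On receiving $\xi^t$, we choose $p_t$ and $p_{k+1-t}$ in this way. After $\xi^N$ we also choose all the remaining vectors. Whatever the later choices are, at the point $\xi^t$ we have
$$m_t=m_{t+1}=\dots=m_{k+1-t}.\tag{6}$$
By (5) and (6), the value and the gradient at $\xi^t$ depend on the vectors not yet chosen only through their sum. So each evaluation can be answered consistently with the final function.

At $\xi^N$, at most $2N$ of the differences $m_j-m_{j+1}$ are nonzero, and their sum is 2. Hence $Q(\xi^N)\ge\sum_j(m_j-m_{j+1})^2\ge2/N$.

Call a coordinate $i$ split if $0<p_i<u_i$ at one of the choices. Since we chose vertices, at most $k(N+1)$ coordinates are split. Every other coordinate has weight 1 in exactly one $p_j$. Put $c_j=1-2j/(k+1)$ and $\xi^*=\sum_{j=1}^kc_jp_j\in[-1,1]^n$. Then $\xi^*_{I_j}=c_j$ unless $I_j$ is split, and $\sum_j\Pr(I_j\text{ is split})\le k^2(N+1)/n$. Every square is at most 4, so
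$$Q(\xi^*)\le\frac4{k+1}+\frac{8k^2(N+1)}n\le\frac3{2N}.$$
The error is therefore at least $(2N)^{-1}(26k)^{-1}=1/(208N^2)$. ❑

For randomized algorithms we exhibit a random function on which every deterministic algorithm fails with probability at least $1/2$. Averaging over the random choices of an algorithm then gives a fixed function on which it fails with at least that probability.

The next construction is a submodular variant of the smoothed maxima of [1,11]. Maxima of randomly shifted coordinates are also used in [14].

**Proposition 5.2**

Let $s>1$, $P=\lceil s\rceil$, $N\ge1$ and $n\ge k=100(4P+8)N$. Let $X$ contain the rectangle $[-k^{-1/2},k^{-1/2}]^k\times\{0\}^{n-k}$. Consider a randomized algorithm that makes $N$ evaluations anywhere in $\mathbf R^n$. For some $f\in\mathcal F_s$ its error is at least $cN^{-(3s-2)/2}$ with probability at least $1/2$, where $c>0$ depends only on $s$.

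*Proof*

Our functions depend only on the first $k$ variables. Put $a=k^{-1/2}$ and $h=a/(2k)$. For $j=1,\dots,k$ choose independently and uniformly a pair
$$(\sigma_j,o_j)\in\{-1,1\}\times\{a/2+h,\ a/2+2h,\ \dots,\ a\},$$
and define
$$g(x)=\sum_{\sigma=\pm1}\max\Big\{0,\ \max_{j:\sigma_j=\sigma}(\sigma x_j+o_j)\Big\}.$$
The function $g$ is convex and 2-Lipschitz. It is also submodular. Indeed, the summand $g_+$ with $\sigma=1$ satisfies $g_+(x\vee y)=\max\{g_+(x),g_+(y)\}$ and $g_+(x\wedge y)\le\min\{g_+(x),g_+(y)\}$, and the other summand is symmetric.

Let $\phi$ be the probability density $\prod_jh^{-1}\cos^2(\pi x_j/(2h))$ on $[-h,h]^k$, and let $\bar g$ be obtained from $g$ by $P$ convolutions with $\phi$. Then $\bar g$ is convex and submodular, and $g\le\bar g\le g+2Ph$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$\int|u^T\nabla\phi|\le\Big(\int(u^T\nabla\phi)^2/\phi\Big)^{1/2}=\pi/h .$$
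Placing one derivative on $g$ and each further derivative on a different copy of $\phi$, we obtain $\|D^l\bar g\|\le2(\pi/h)^{l-1}$ for $1\le l\le P$. The bounds for $l=P-1$ and $l=P$ imply the Hölder condition of definition 2.1 with constant $4(\pi/h)^{s-1}$. Hence $f=(h/\pi)^{s-1}\bar g/4$ belongs to $\mathcal F_s$.

We have $g(x)=0$ at the point with $x_j=-a\sigma_j$. On the other hand, $g(x)\ge a/2$ if $\sigma_jx_j\ge0$ for some $j$. Since $2Ph\le a/4$, an output that does not identify all the signs has error at least $(h/\pi)^{s-1}a/16=cN^{-(3s-2)/2}$. We show that the signs cannot be identified.

A *probe* $(j,\sigma,o)$ asks whether $(\sigma_j,o_j)=(\sigma,o)$. We never repeat a probe, and we do not probe a coordinate after its pair has been found. An evaluation at $x$ is simulated as follows, separately for each sign $\sigma$.

- Make the probes $(j,\sigma,o)$ in decreasing order of $\sigma x_j+o$, until a true pair (possibly one already known) is met or the list is exhausted.
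- Then make the remaining probes whose value is within $(2P+2)h$ of the value of that pair. There are at most $(2P+3)k$ of them.

The answers determine $g$ on $x+[-(P+1)h,(P+1)h]^k$, and hence $f$ near $x$.

Given the answers so far, the pairs not yet found are independent and uniform on their unprobed values. Call a probe early if it is among the first $k/2$ probes of its coordinate. Its conditional probability of success lies between $1/(2k)$ and $1/k$. Hence the expected number of successful early probes is at most $\gamma=2(1+2P+3)N=k/100$, and the expected number of early probes is at most $2k\gamma$.

Call a coordinate exposed if its pair has been found or it has received $k/2$ probes. The expected number of exposed coordinates is at most $\gamma+4\gamma=k/20$. So, with probability at least $0.9$, at least $k/2$ coordinates are not exposed. For each of these, either sign has conditional probability at most $2/3$. The probability of identifying all the signs is thus at most $0.1+(2/3)^{k/2}<1/2$. ❑

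For $s>4$ proposition 5.2 is too weak. The natural hard function is a chain $\sum_i(z_{i-1}-z_i)^4$ on hidden coordinates. But a single gradient at a generic point reveals those coordinates, and the chain cannot be made flat on a small neighbourhood of the origin while its fifth derivative stays bounded.

We hide it instead under Gaussian quartic forms, as in the spiked tensor model of [15]. Gaussian conditioning under adaptive queries is used in a similar way for matrices in [22]. In a block of $m$ variables, the signal to be hidden has order $m^{-3/2}$. On a ball of radius $\rho$, submodularity leaves room for noise of order $\rho^{-2}m^{-3/2}$. We therefore hide the blocks as well, so that the algorithm sees the relevant ones only at a small radius $\rho$.

**Proposition 5.3**

For every $s>4$ there are constants $c,C>0$ with the following property. Let $N\ge2$, $n\ge N^C$ and $X=B_1$. Consider a randomized algorithm that makes $N-1$ evaluations in $B_3$. For some $f\in\mathcal F_s$ its error is at least $cN^{-5}$ with probability at least $1/2$.

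*Proof*

(a) *Parameters.* Let $P=\lceil s\rceil$. Fix a smooth function $\psi$ equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. For a symmetric 4-tensor $\Gamma$ write $\Gamma(y)=\Gamma[y,y,y,y]$. Differentiation along lines shows that the derivatives of $\psi(|y|^2)\Gamma(y)$ of order at most $P$ have norm at most $C_0\|\Gamma\|$, where $C_0\ge1$ depends only on $P$. Put
$$k=2N+1,\qquad a=(k+1)^{-1/2},\qquad\lambda=\frac{a^4}{96(k+1)^3},\qquad Q=10^5N^4k^3,\qquad\rho^2=\frac\lambda{6C_0Q},$$
$$d=\lceil100Nk/\rho^2\rceil,\qquad b=\lceil6C_0Q\rho^{-P}\rceil,\qquad m=2db,\qquad\sigma=Qm^{-3/2},\qquad\eta^2=100N^2k/m .$$
Note that $\rho\le a/2$.

(b) *The function.* Take a multigraph with layers $0,\dots,k+1$ of $d$ vertices each, in which any two vertices of consecutive layers are joined by $b$ parallel edges. There is one variable for each edge. Their number $(k+1)d^2b$ is at most $N^C$ for a suitable $C$, and any further variables are ignored.

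A *block* is the set of the $m$ edges incident with a vertex of one of the layers $1,\dots,k$. The blocks of one layer are disjoint, and each edge lies in at most two blocks.

Choose independently a uniform vertex $u_i$ in each layer $i$. Then choose independently a uniform edge $v_i$ between $u_i$ and $u_{i+1}$, for $i=0,\dots,k$. For $i\ge1$ let $J_i$ be the block of $u_i$, and put
$$\beta_i=e_{v_{i-1}}-e_{v_i},\qquad S_i(x)=(\beta_i^Tx)^4,\qquad S_0(x)=(a-x_{v_0})^4 .$$
The vector $\beta_i$ is supported on $J_i$.

For each block $J$, let $\Gamma_J$ be an independent standard Gaussian element of the space of symmetric 4-tensors on $\mathbf R^J$, with the Frobenius inner product. Define
$$\psi_J(x)=\psi(|x_J|^2/\rho^2),\qquad h_J(x)=\sigma\psi_J(x)\Gamma_J(x_J),\qquad q_J(x)=|x_J|^2-\frac{(\mathbf 1^Tx_J)^2}{2m},$$
$$g=\sum_{i=0}^kS_i+\sum_J(h_J+\lambda q_J).$$

(c) *Properties of $g$.* For a unit vector $y$, $\Gamma_J(y)$ is standard normal. The unit sphere of $\mathbf R^J$ has a $1/8$-net of at most $17^m$ points, and $\|\Gamma_J\|$ is at most twice the maximum of $|\Gamma_J(y)|$ on the net. Hence $\|\Gamma_J\|\le6\sqrt m$ except with probability $2\cdot17^me^{-9m/2}\le e^{-m}$. Call $g$ *admissible* if this bound holds for all $kd$ blocks. This has probability at least $0.99$.

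If $g$ is admissible, then $\|D^lh_J\|\le6C_0Q\rho^{4-l}/m\le1$ for $l\le P$. In particular, $\|\nabla^2h_J\|\le\lambda/m$. On the block $J$, the hessian of $q_J$ has eigenvalues in $[1,2]$ and off-diagonal entries $-1/m$. Therefore the hessian of $h_J+\lambda q_J$ is a Z-matrix with eigenvalues in $[0,3\lambda]$.

It follows that $g$ is convex and submodular. Since each $h_J+\lambda q_J$ vanishes at the origin together with its gradient, we also have
$$0\le g(x)-\sum_{i=0}^kS_i(x)\le3\lambda|x|^2 .$$
Each variable lies in at most two blocks, and $\sum_i(\beta_i^Tx)^2\le4|x|^2$. Hence the derivatives of $g$ of orders $1,\dots,P$ are bounded on $B_3$ by an absolute constant $C_1$. Thus $f=g/(2C_1)$ belongs to $\mathcal F_s$.

The point equal to $a$ on $v_0,\dots,v_k$ and to 0 elsewhere lies in $B_1$, and there $g\le3\lambda$. On the other hand, if $|x_{v_k}|\le a/2$, convexity of the fourth power gives $g(x)\ge(a/2)^4/(k+1)^3=6\lambda$. Such an output has error at least $3\lambda/(2C_1)\ge cN^{-5}$.

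Fix a deterministic algorithm, defined on all possible sequences of answers. Let $x^1,\dots,x^{N-1}$ be its evaluation points and $x^N$ its output. It suffices to prove that
$$\Pr\big(|x^N_{J_k}|\le\rho\big)\ge0.8.\tag{7}$$
Indeed, with probability more than $1/2$, $g$ is then admissible and the error is at least $cN^{-5}$.

(d) *First experiment.* Put $T_J=\beta_i^{\otimes4}$ if $J=J_i$, and $T_J=0$ for the other blocks. Let $\Theta_J=\sigma\Gamma_J+T_J$. Then
$$g(x)=S_0(x)+\lambda\sum_Jq_J(x)+\sum_J\psi_J(x)\Theta_J(x_J)+\sum_{i=1}^k(1-\psi_{J_i}(x))S_i(x).\tag{8}$$
In the first experiment, the evaluation at $x^t$ is answered from (8) with the last sum restricted to $i\le2t$.

Let $U_{J,t}$ be the span of the symmetrizations of the tensors $x_J^\tau\otimes x_J^\tau\otimes x_J^\tau\otimes y$, with $\tau\le t$ and $y\in\mathbf R^J$. The projection of $\Theta_J$ on $U_{J,t}$ determines the value and the gradient of $\Theta_J(x_J)$ at $x^t$. Let $\Pi_{J,t}$ be the orthogonal projection on $U_{J,t}\cap U_{J,t-1}^\perp$, and put $Z_{J,t}=\Pi_{J,t}\Theta_J$. The answer at stage $t$ is a function of $v_0,\dots,v_{2t}$ and of the $Z_{J,\tau}$ with $\tau\le t$.

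Condition on the whole path and on the $Z_{J,\tau}$ with $\tau<t$. These data determine $x^t$. By induction on $t$, the components of the $\Gamma_J$ orthogonal to $U_{J,t-1}$ are still independent standard Gaussian elements. Hence the $Z_{J,t}$ are independent Gaussian elements of the ranges of the $\Pi_{J,t}$, with means $\Pi_{J,t}T_J$ and covariance $\sigma^2$ times the identity.

Let $W_{i,t}$ be the span of $x^1_{J_i},\dots,x^t_{J_i}$, and let $\beta_{i,t}$ be the projection of $\beta_i$ on it. Call stage $t\le N$ *regular* if
$$|x^t_{J_i}|\le\rho\quad\text{and}\quad|\beta_{i,t}|\le\eta\qquad\text{for every }i\text{ with }2t<i\le k .$$
At a regular stage the terms omitted from (8) vanish together with their gradients. So, if all stages are regular, the first experiment coincides with the true run on $g$. In that case $|x^N_{J_k}|\le\rho$, because $k>2N$.

(e) *Second experiment.* We now generate the $Z_{J,t}$ successively from the conditional laws just described, except that the mean of $Z_{J_i,t}$ is replaced by 0 whenever $i>2t$. The answers are computed by the same functions as before.

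In this experiment $x^1,\dots,x^t$ depend only on $v_0,\dots,v_{2t-2}$ and on Gaussian variables independent of the path. Hence, for $i>2t$, they are independent of the pair $(v_{i-1},v_i)$. The blocks of layer $i$ are disjoint, so $\mathbb E|x^t_{J_i}|^2\le9/d$. Given $u_i$, the edges $v_{i-1}$ and $v_i$ are uniform on the two halves of $J_i$. The projection on $W_{i,t}$ has trace at most $N$, so $\mathbb E|\beta_{i,t}|^2\le4N/m$.

By Markov's inequality, the probability that some stage is not regular is at most
$$Nk\left(\frac9{d\rho^2}+\frac{4N}{m\eta^2}\right)\le0.13 .$$

(f) *Comparison.* Split each tensor factor $\mathbf R^{J_i}$ as $W_{i,t}\oplus W_{i,t}^\perp$. The space $U_{J_i,t}$ lies in the sum of the five orthogonal components having at least three factors $W_{i,t}$. So, at a regular stage and for $i>2t$, the squared Frobenius norm of $\Pi_{J_i,t}\beta_i^{\otimes4}$ is at most
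$$|\beta_{i,t}|^8+4|\beta_{i,t}|^6|\beta_i-\beta_{i,t}|^2\le4|\beta_{i,t}|^6|\beta_i|^2\le8\eta^6 .$$

Run the two experiments with the same path. Suppose that they agree before stage $t$ and that this stage is regular. The two laws of the family $(Z_{J,t})_J$ are then Gaussian with the same covariance, and their means differ by at most $3k\eta^3$ in norm. Their total variation distance is at most $3k\eta^3/\sigma$, so they can be coupled to disagree with at most that probability.

Summing over the stages gives $3Nk\eta^3/\sigma=3000N^4k^{5/2}/Q\le0.03$. Hence all stages of the first experiment are regular with probability at least $1-0.13-0.03$. This proves (7). ❑

*Proof of theorem 2.1*

For $1<s\le2$, accelerated gradient methods minimize any convex function satisfying the smoothness conditions of $\mathcal F_s$ on $X$ with $O(\varepsilon^{-\alpha(s)})$ evaluations [19]. Since $\mathcal F_s\subset\mathcal F_2$ for $s\ge2$, this gives the deterministic bound in (i), and also the randomized bound for $s\le2$. For $s>2$ the randomized bound follows from proposition 4.3, using $\mathcal F_s\subset\mathcal F_4$ when $s>4$.

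For (ii) and (iii), take the largest $N$ for which the error bound of the relevant proposition exceeds $\varepsilon$. Proposition 5.2 gives the randomized bound for $s\le4$, and hence the deterministic bound for $s\le2$. Proposition 5.1 gives the deterministic bound for $s\ge2$. Both apply to $B_1$ and to the rectangles in their statements. Proposition 5.3 gives the randomized bound for $s>4$. In each case the required dimension is at most a fixed power of $1/\varepsilon$. ❑

## 6. Final remarks

For $2<s\le4$, the rate $\varepsilon^{-2/(3s-2)}$ depends on convexity and submodularity together. Convexity alone does not improve on $\varepsilon^{-1/2}$, up to logarithms [8]. Submodularity alone imposes no condition on a function of one variable, and locating a hidden dip of width $\varepsilon^{1/s}$ takes of the order of $\varepsilon^{-1/s}$ evaluations. Both exponents are larger than $2/(3s-2)$. In this sense theorem 2.1 confirms the thesis of [23].

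Our bounds concern exact evaluations and do not assert a gain in running time. Between evaluations, algorithm **Smoothsubmod** performs linear algebra on $n\times n$ matrices and minimizes explicit convex quadratic functions on $X$ or on its intersection with a ball.

Proposition 5.3 is proved for the ball, and it uses the fact that the evaluation points have bounded norm. The radius 3 may be replaced by any $R\ge3$ if $d$ is multiplied by $\lceil R^2\rceil$, and the dimension then remains polynomial in $NR$. We do not know whether, for $s>4$, the exponent $1/5$ remains optimal on rectangles contained in $B_1$, or when $f$ is smooth, convex and submodular on $\mathbf R^n$ and may be evaluated arbitrarily far away. For rectangles, propositions 4.3 and 5.2 place the exponent between $2/(3s-2)$ and $1/5$.
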